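# The optimal approximation ratio for max hypergraph cut when one side has small capacity

Claude

*Autonomous unpublished manuscript*

**Abstract** We study Max Hypergraph Cut with Limited Unbalance (MHC-LU) when some vertices may be fixed in advance and one side has room for at most a fraction $c$ of the free vertices. This problem contains Max Hypergraph Cut with given sizes of the two parts, and Maximum Coverage with a budget of $cn$ out of $n$ sets. We define an explicit function $R(c)$. For every sufficiently small rational $c$, we give an SDP randomized algorithm with ratio $R(c)-\varepsilon$ for hyperedges of arbitrary sizes. Under the Unique Games Conjecture, the ratio $R(c)+\varepsilon$ is NP-hard for every rational $c\in(0,1)$, already for Maximum Coverage. The optimal ratio is thus determined for all small rational $c$, and it equals $1-(1-c)^{1+1/c}$ when $1/c$ is a large integer. Under the same conjecture we obtain two results without fixed vertices. The optimal ratio for given sizes is $1-1/e+3c/(2e)+O(c^2)$, and Max Hypergraph Bisection is NP-hard to approximate beyond $(3\sqrt5-5)/2=0.8541\ldots$

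**Keywords** max hypergraph cut, limited unbalance, maximum coverage, Lasserre hierarchy, pairwise independence

**MSC(2020)** 68W25, 90C22, 90C27

## 1 Introduction

Let $H=(V,E)$ be a hypergraph with nonnegative edge weights $w_e$. A partition $V=V_1\cup V_2$ *cuts* an edge if the edge meets both parts. In MHC-LU one maximizes the weight of the cut edges subject to $\big||V_1|-|V_2|\big|\le\tau|V|$. The cases $\tau=0$ and $\tau=1$ are Max Hypergraph Bisection and Max Set Splitting. Xu, Yu, Zhang and Zhang [19] obtained ratios ranging from 0.6271 to 0.7524 as $\tau$ goes from 0 to 1, and asked how much the Lasserre hierarchy can add. The underlying question is how the best possible ratio depends on the size constraint.

In circuit partitioning, some vertices are usually placed beforehand. The unbalance constraint then confines the number of free vertices in $V_1$ to an interval, and every interval can arise in this way. We therefore consider the following problem, for a fixed rational $c\in(0,1)$.

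**MHC($c$).** The input is a weighted hypergraph in which $n$ vertices are *free* and each other vertex is fixed in $V_1$ or $V_2$, together with an integer $0\le b_0\le cn$. Put at least $b_0$ and at most $cn$ free vertices in $V_1$, and the rest in $V_2$, so as to maximize the weight of the cut edges.

When no vertex is fixed and $b_0=cn$, this is the problem with *given sizes*, in which the unbalance is exactly $|1-2c|$. Ageev and Sviridenko [1] gave a $1/2$-approximation for it, and a $(1-1/e)$-approximation when every edge has at least three vertices.

When $H$ is a graph, the Lasserre hierarchy gives the ratio 0.858 for given sizes [12, 16] and 0.8776 for bisection [3]. Under the Unique Games Conjecture (UGC) [9], the former is optimal for a range of sizes [5]. Raghavendra's general optimality theorem [15] does not cover size constraints.

When all edges contain one vertex fixed in $V_2$, and no other vertex is fixed, the task is to meet as much weight as possible with $cn$ vertices. This is Maximum Coverage, which we denote by MC($c$). Filmus, Schwartz and Smal [7] began the study of its dependence on $c$. For integer $1/c$ their linear programming algorithm has ratio $1-(1-c)^{1/c}$, which is optimal for monotone submodular functions given by an oracle. At $c=1/2$ they improved this ratio from $3/4$ to 0.7533.

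To state our results, put $\pi_1=1$ and $\pi_k=1/(k-1)$ for $k\ge3$. Let $F_k(q)=1-(1-q)^k$ and
$$R(c)=\max_{0\le\alpha\le1}\ \inf_{k\in\{1,3,4,\dots\}}F_k\big(\alpha c+(1-\alpha)\pi_k\big).\tag{1.1}$$

- There is $c_0>0$ such that MHC($c$) has a randomized polynomial time $(R(c)-\varepsilon)$-approximation for every rational $c\le c_0$ and every $\varepsilon>0$ (Theorem 5.2).
- Under the UGC, the ratio $R(c)+\varepsilon$ is NP-hard for MC($c$) and MHC($c$), for every rational $c\in(0,1)$ (Theorem 6.2). Hence, assuming also $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the optimal ratio of both problems is exactly $R(c)$ for $c\le c_0$.
- Under the same assumptions, the optimal ratio for given sizes without fixed vertices is $R(c)+O(c^2)$, and that of MHC-LU without fixed vertices is at most $R((1+\tau)/2)$ (Corollary 6.3).

A proof of the UGC has been announced in [14]; we keep it as a hypothesis. Tables 1 and 2 compare the results with earlier ones. The bound $7/8$ in Table 2 follows from [8] by adding isolated vertices.

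**Table 1** Ratios for small $c$, with $\varepsilon$ omitted and hardness under the UGC

| problem | earlier ratio | new ratio | new hardness |
|---|---|---|---|
| MC($c$), integer $1/c$ | $1-(1-c)^{1/c}$ | $1-(1-c)^{1+1/c}$ | $1-(1-c)^{1+1/c}$ |
| given sizes | $1/2$ | $R(c)=1-\frac1e+\frac{3c}{2e}+O(c^2)$ | $R(c)+O(c^2)$ |

**Table 2** Hardness of MHC-LU without fixed vertices, rounded up

| $\tau$ | 0 | 0.05 | 0.10 | 0.15 |
|---|---|---|---|---|
| new bound (UGC) | 0.8542 | 0.8611 | 0.8678 | 0.8745 |
| earlier bound | 0.875 | 0.875 | 0.875 | 0.875 |

We do not compute $c_0$, and we do not determine the optimal ratio of MHC-LU without fixed vertices.

The numbers $\pi_k$ come from a known distribution on $\{0,1\}^k$ (see [17]). It equals the all-ones vector with probability $\pi_k^2$, and otherwise it is a random unit vector. It is pairwise independent, has marginals $\pi_k$, and is never zero. The main work is to find one rounding for which this distribution is exactly the worst case, for all large $k$ at once. Our rounding treats small marginals independently most of the time, and with a small probability multiplies them by a steep function of a Gaussian vector. The mixture makes the failure probability stationary at pairwise independence, and the steepness makes that point a maximum.

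Several ingredients are borrowed. Conditioning is from [6, 16], threshold rounding from [16], and random perturbation for long edges from [2]. Mixing with the uniform solution, and playing two edge sizes against each other, are the ideas of [7], which is the closest earlier work. The reduction is that of Austrin and Mossel [4], with the size constraint handled by convexity as in [5].

Section 2 describes the algorithm. Sections 3 and 4 bound the contribution of a single edge. Section 5 derives the ratio, and Section 6 proves hardness and lists open questions. One lemma is proved in the Appendix.

## 2 An SDP relaxation of MHC($c$)

In Sections 2–5, $c$ is small and $\alpha$ attains the maximum in (1.1). Lemma 5.1 shows that $c/2\le\alpha=O(c)$. Put
$$\lambda=\frac{1-\alpha}{1-\alpha c},\qquad \theta(p)=\sqrt{\frac{p(1-p)}{1-\lambda p}}.$$

Let $X_i\in\{0,1\}$ indicate that $i\in V_1$; fixed vertices are constants. Choose $k_1$ with $2(1-\alpha c)^{k_1}\le1-R(c)$, and call an edge *long* if it has more than $k_1$ free vertices. Let $T$ be a large constant. For an integer $b\in[b_0,cn]$, consider the level $k_1+T+2$ Lasserre relaxation of
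$$\max\sum_e w_ez_e\quad\text{s.t.}\quad\sum_{i\text{ free}}X_i=b.\tag{2.1}$$
Here $z_e=1$ for a long edge. For any other edge, $z_e$ is the probability, under its local distribution, that $X$ is not constant on $e$. For the best $b$, the value is at least the optimum $w^{\rm opt}$.

We use the following standard facts [6, 16]. Conditioning on fewer than $T$ variables leaves consistent local distributions on all pairs and all edges that are not long. It also leaves marginals $p_i$ whose sum over the free vertices is $b$, and a positive semidefinite covariance matrix $C$. If the conditioned values are sampled from the solution, the objective is preserved in expectation.

The algorithm uses a bounded function $f\ge0$ with $\mathbb Ef(g)=1$ for a standard Gaussian $g$, and a constant $0<\delta\le1/(5\sup f)$. Both are chosen in Section 4, independently of $c$. Put
$$W=(\mathbb Ef'(g))^2,\qquad\gamma=\frac4{\lambda W}.$$
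Call a vertex *low* if $p_i\le0.24$, *high* if $p_i\ge0.76$, and *moderate* otherwise.

**SDP-algorithm for MHC($c$).**

**Step 1.** Solve (2.1) for the best $b$. Choose $t$ uniformly from $\{0,\dots,T-1\}$. Choose $t$ independent uniform free vertices, sample their values, and condition on them.

**Step 2.** Sample a centered Gaussian vector $G$ with covariance $C$, and set $q_i=p_i$ for all $i$. Execute Step 3 with probability $1-\gamma$ and Step 4 otherwise. Then go to Step 5.

**Step 3.** With probability 0.635, do nothing (the *independent branch*). Otherwise (the *threshold branch*), set $q_i=\mathbf 1[G_i\ge t_i]$ for each moderate vertex, where $\Pr[G_i\ge t_i]=p_i$.

**Step 4.** For each vertex with $0<p_i\le\delta$, add an independent centered Gaussian to $G_i/(\sqrt2\,\theta(p_i))$ so that the sum $g_i$ has variance 1. Set $q_i=p_if(g_i)$.

**Step 5.** Sample independent bits $Y_i$ with means $q_i$. Independently replace each free bit, with probability $\alpha$, by a fresh bit with mean $c$. Call the result $Z$, and let $V_1=\{i:Z_i=1\}$.

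**Step 6.** Let $b^*=\lfloor(1-\alpha)b+\alpha cn\rfloor$. Move a uniformly random set of free vertices out of the overfull side, so that $V_1$ has exactly $b^*$ free vertices.

The output is feasible because $b\le b^*\le cn$. As usual, errors from finite precision are absorbed into $\varepsilon$.

**Lemma 2.1.** *If $T$ and $n$ are large in terms of $c$ and $\varepsilon$, the expected weight lost in Step 6 is at most $\varepsilon w^{\rm opt}$.*

*Proof.* Conditioning on $X_j$ lowers the expected variance of $X_i$ by at least $4C_{ij}^2$. Hence, after Step 1, the average of $C_{ij}^2$ over free $i,j$ has expectation at most $1/T$.

Fix the outcome of Step 1 and the branch taken. Then $\mathbb Eq_i=p_i$ and $\operatorname{Var}q_i\le p_i(1-p_i)$. By the Hermite expansion, functions of two Gaussians with correlation $\rho$ have correlation at most $|\rho|$ in absolute value. Thus $|\operatorname{Cov}(Z_i,Z_j)|\le|C_{ij}|$ for $i\ne j$. The expected number of moved vertices is therefore $O(nT^{-1/4}+\sqrt n)$.

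The overfull side has at least $\alpha cn-1$ free vertices. A cut edge remains cut if two chosen vertices on opposite sides both stay. So the expected loss is an arbitrarily small fraction of the total weight of the edges that can be cut at all. That weight is $O(w^{\rm opt}/c)$, as one sees by putting $\lfloor cn\rfloor$ random free vertices in $V_1$. □

## 3 Bound on the expected contribution of an edge under Step 3

Fix the outcome of Step 1 and an edge $e$ that is not long. Let $X=(X_i)_{i\in e}$ have its local distribution, and put
$$s=\sum_{i\in e}p_i,\qquad Q=\sum_{i\in e}p_i^2,\qquad z=\Pr[X\ne0].$$
Then $z_e\le z\le\min(1,s)$. Let $P_e$ be the probability that $Y$ cuts $e$, given that Step 3 is executed.

We use the following result of Raghavendra and Tan [16, Section 5], whose proof is numerical.

**Lemma 3.1.** *In the threshold branch, $\Pr[Y_i\ne Y_j]\ge0.85\Pr[X_i\ne X_j]$ for all moderate $i,j$.*

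The indicator that a triple is cut is half the sum of the indicators that its pairs are cut. So Lemma 3.1 also holds for moderate triples. If a set of $m\ge3$ vertices is cut, at least a fraction $3/m$ of its triples are cut. Hence, for a set $M$ of $m\ge3$ moderate vertices, the threshold branch satisfies
$$\Pr[Y\text{ cuts }M]\ge\frac{2.55}m\Pr[X\text{ cuts }M].\tag{3.1}$$

**Lemma 3.2.** *If $|e|\le3$, then $P_e\ge0.634z_e$.*

*Proof.* By the identity for triples, it suffices to treat a pair. Let its marginals be $p,p'$; by symmetry, assume $p+p'\le1$. Independent rounding cuts the pair with probability $a=p+p'-2pp'$, and
$$a\ge\Big(1-\frac{2pp'}{p+p'}\Big)z_e\ge\big(1-2\min\{p(1-p),p'(1-p')\}\big)z_e.$$
Thus $a\ge z_e/2$ always, and $P_e=a\ge0.635z_e$ unless both vertices are moderate.

Suppose both are moderate. If $a\ge0.51z_e$, Lemma 3.1 gives $P_e\ge(0.635\cdot0.51+0.365\cdot0.85)z_e\ge0.634z_e$.

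Otherwise, let $\sigma,\sigma'$ be the standard deviations and $\rho$ the correlation. From $z_e=a-2\rho\sigma\sigma'$ and $a\ge2\sigma\sigma'\ge0.3648$ we get $\rho<-0.96$ and $z_e>0.71$. If the two normalized Gaussians were opposite, thresholding would cut the pair with probability $p+p'\ge z_e$. Replacing one of them by the negative of the other changes its bit with probability at most $\arccos(0.96)/\pi<0.091$. So the threshold branch cuts the pair with probability at least $0.87z_e$. Hence $P_e\ge(0.635/2+0.365\cdot0.87)z_e\ge0.634z_e$. □

For $0<\varepsilon_1<1$, call $X$ *critical* if $Q\le\varepsilon_1$, $s\le1+\varepsilon_1$ and $z\ge1-\varepsilon_1$.

**Theorem 3.3.** *For every $\varepsilon_1$ there is $\delta_1>0$ such that $P_e\ge(1-1/e+\delta_1)z_e$, unless $X$ or $1-X$ is critical.*

*Proof.* We may assume $|e|\ge4$. A low and a high vertex are separated with probability at least 0.635. By symmetry we may therefore assume that $e$ has no high vertex. Let $M$ and $L$ be its moderate and low vertices, and let $m=|M|$.

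**Case 1.** $L=\emptyset$. By (3.1) and the AM–GM inequality,
$$P_e\ge0.635(1-0.76^m-0.24^m)+0.93z_e/m.$$
Since $m(0.76^m+0.24^m)\le1.35$ for $m\ge4$, this is at least $0.635z_e$.

**Case 2.** $M=\emptyset$. If $s>2$, then $P_e\ge1-e^{-2}-0.24^4>0.8$. If $s\le2$, then $Q\le0.48$ and
$$1-P_e\le e^{-s-Q/2}+0.24^2Q/2\le e^{-s}(1-Q/5).$$
Since $z_e\le z\le\min(1,s)$, the claim follows whenever $Q>\varepsilon_1$, $s>1+\varepsilon_1$ or $z<1-\varepsilon_1$.

**Case 3.** Both sets are nonempty. Let $p$ be the average marginal on $M$, and put $z_0=\Pr[X_M\ne0]$. Define
$$\mu=\prod_{i\in L}\frac{p_i}{1-p_i}\le0.316^{|L|},\qquad B=1-\Pr[Y_M\equiv0]-\mu\Pr[Y_M\equiv1].$$
Then $1-P_e=(1-B)\prod_{L}(1-p_i)$, and $z_e\le z_0+\sum_Lp_i$. So it suffices to prove
$$B\ge1-e^{-z_0}+0.002,\tag{3.2}$$
which gives $P_e\ge1-0.998e^{-z_e}\ge(1-1/e)z_e+0.0007$.

In the independent branch, the value of $B$ is at least $1-(1-p)^m-\mu p^m$. In the threshold branch, it is at least $(1-\mu)p$ and at least $\Pr[Y\text{ cuts }M]$. For $m\ge2$, counting ones gives $\Pr[X\text{ cuts }M]\ge m(z_0-p)/(m-1)$. We also use that, on $[0,1]$, $1-e^{-v}\le v-v^2/3$ and $0.31v+e^{-v}$ is decreasing.

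- Let $m=1$. Then $|L|\ge3$, $z_0=p$ and $B\ge0.968p$. This gives (3.2), since $p\ge0.24$.
- Let $m=2$, so that $\mu\le0.1$. In the threshold branch the value is $(1-\mu)p+\frac{1+\mu}2\Pr[Y\text{ cuts }M]\ge0.85z_0$. Hence $B\ge0.635(2p-1.1p^2)+0.31z_0$. With $v=\min(1,2p)\ge\max(z_0,0.48)$, we get $B-1+e^{-z_0}\ge v(0.158v-0.055)>0.002$.
- Let $m\ge3$ and $p\ge1/2$. Then $B\ge0.635(1-(1-p)^3-0.316p^3)+0.249p$. This concave function exceeds 0.65 at $p=0.5$ and at $p=0.76$.
- Let $m=3$ and $p\le1/2$. By (3.1), $B\ge1.905p(1-p)+0.465(z_0-p)\ge0.23+0.465z_0$. Moreover $0.465z_0+e^{-z_0}\ge0.82$.
- Let $m\ge4$ and $p\le1/2$. By (3.1), and since the worst value of $z_0$ is 1,
$$B+e^{-z_0}\ge0.635\big(1-p^m-(1-p)^m\big)+\frac{0.93(1-p)}{m-1}+\frac1e\ge0.635+\frac1e.$$
By concavity, the last inequality need only be checked at $p=0.24$ and $p=0.5$. There it follows from $(m-1)(0.76^m+0.24^m)\le1.02$ and $(m-1)2^{1-m}\le3/8$.

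This proves (3.2). □

## 4 Bounding the failure probability of a critical edge

We first choose $f$. Let $(B_r)$ be a standard Brownian motion. Put $\omega(v)=v^2/(1+v)$, a convex function with $0\le\omega'\le1$.

**Lemma 4.1.** *There are absolute constants $\kappa,\varepsilon_0\in(0,0.01]$ with the following property. For every $W_0$ there is a bounded, smooth, nondecreasing $f\ge0$ with bounded derivatives of all orders, $\mathbb Ef(B_1)=1$ and $W\ge W_0$, such that $h_r=\mathbb E[f(B_1)\mid B_r]$ satisfies*
$$\Gamma(r,t):=\mathbb Ee^{-t(h_r-1)}\le1+\tfrac12t^2Wr-\kappa\,\omega(Wr)\tag{4.1}$$
*for $0\le r\le1$ and $|t-1|\le\varepsilon_0$.*

*Proof.* Let $a_r$ and $b_r$ be the conditional expectations of $f'(B_1)$ and $f''(B_1)$ given $B_r$. Itô's formula gives
$$\partial_r\Gamma=\tfrac{t^2}2\mathbb E\big[a_r^2e^{-t(h_r-1)}\big],\qquad
\partial_r^2\Gamma=\tfrac{t^2}2\mathbb E\big[(b_r^2-2ta_r^2b_r+\tfrac{t^2}2a_r^4)e^{-t(h_r-1)}\big].\tag{4.2}$$

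First take the unbounded function $f_\infty(g)=e^{\eta g-\eta^2/2}$, for which $W=\eta^2$. Then $\Gamma(r,t)=\Gamma_0(Wr,t)$, where $\Gamma_0(v,t)=\mathbb Ee^{-t(M_v-1)}$ and $M_v=e^{B_v-v/2}$. Since $Me^{1-M}<1$ for $M\ne1$,
$$\partial_v\Gamma_0(v,1)=\tfrac12\mathbb E[M_v^2e^{1-M_v}]<\tfrac12\qquad(v>0).$$
Also $\partial_v^2\Gamma_0(0,1)=-1/4$ and $0\le\Gamma_0\le e^t$. So the quotient $(1+t^2v/2-\Gamma_0(v,t))/\omega(v)$ extends continuously to $v\in[0,\infty]$ and is positive when $t=1$. By compactness, it is at least $2\kappa$ for $|t-1|\le\varepsilon_0$, with suitable absolute constants $\kappa$ and $\varepsilon_0$.

Now fix $\eta^2>W_0$. Let $\chi$ be smooth and nondecreasing, equal to the identity on $[0,1]$ and constant on $[2,\infty)$. Let $f$ be $j\chi(f_\infty/j)$, normalized to have mean 1. As $j\to\infty$, this function and its first two derivatives converge to those of $f_\infty$ in every Gaussian $L^p$ with $p<\infty$. By (4.2), $\partial_r^2\Gamma$ converges uniformly. By Taylor's formula, so does $(1+t^2Wr/2-\Gamma)/r^2$. Hence (4.1) holds for large $j$. □

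Fix $\varepsilon_1=\min(\varepsilon_0/2,\kappa/100)$, and take $\delta_1$ from Theorem 3.3. Assume $\lambda\ge1-\varepsilon_1$, which holds for small $c$. Fix $f$ with
$$W\ge100/\kappa,\qquad W\ge10/\delta_1,\qquad4\kappa W\ge20C_0+2,\tag{4.3}$$
where $C_0$ is the absolute constant in (A.3). In particular, $\gamma\le\delta_1/2$.

Let $X$ be critical. Its fixed coordinates are all 0, and we discard them. Let $k$ be the number of remaining coordinates. Since $Q\ge s^2/k\ge1/(2k)$, we have $k\ge1/(2\varepsilon_1)$. Put
$$N=\sum_iX_i,\qquad x=\mathbb E(N-1)_+=s-z,\qquad p_{ij}=\mathbb EX_iX_j,\qquad\theta_i=\theta(p_i).$$
By Step 5, all these coordinates of $Z$ vanish with probability $(1-\alpha c)^k\Phi$, where
$$\Phi=\mathbb E\prod_i(1-\lambda q_i)=(1-\gamma)\Phi_0+\gamma\Phi_1.$$
Here $\Phi_0=\prod_i(1-\lambda p_i)$ comes from Step 3, because no vertex of the edge is moderate. The term $\Phi_1$ comes from Step 4, whose Gaussians have correlations $\rho_{ij}=C_{ij}/(2\theta_i\theta_j)$.

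We use the Gaussian interpolation formula behind Slepian's inequality [18]: for a smooth function $F$ with bounded derivatives,
$$\frac{\partial}{\partial\rho_{ij}}\mathbb EF(g)=\mathbb E\,\partial_i\partial_jF(g).\tag{4.4}$$

**Lemma 4.2.** *If $\delta$ is small enough in terms of $f$, every critical $X$ satisfies*
$$\Phi\le e^{-\lambda z}-(x^2+Q)/10.$$

*Proof.* Let $I=\{i:0<p_i\le\delta\}$ and $Q_I=\sum_Ip_i^2\le2\delta$. Put $t=\lambda s$ and $\zeta=1/(6\|f'\|_\infty^2)$. Note that $|t-1|\le\varepsilon_0$.

Let $\mathcal A$ be the event $\sum_Ip_iX_i>\zeta$. Write $x=x_1+x_2$, where $x_1=\mathbb E[(N-1)_+;\mathcal A]$. On $\mathcal A$, Cauchy–Schwarz gives $N\ge\zeta^2/Q_I\ge2$. Hence $\Pr[\mathcal A]\le2Q_Ix/\zeta^2$.

Let $\rho'$ be the matrix on $I$ with unit diagonal and other entries $\mathbb E[X_iX_j;\mathcal A]/(2\theta_i\theta_j)$. It is the covariance of the sum of two independent Gaussian vectors. The first has variances $r_i=\mathbb E[X_i;\mathcal A]/(2\theta_i^2)\le1$, and the second has independent coordinates.

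By (4.4), the derivative of $\Phi_1$ in $\rho_{ij}$ lies between 0 and $\|f'\|_\infty^2p_ip_j$. Also $\rho_{ij}-\rho'_{ij}\le\mathbb E[X_iX_j;\mathcal A^c]/\sqrt{p_ip_j}$, and
$$\sum_{i\ne j\in I}\sqrt{p_ip_j}X_iX_j\le(N-1)_+\sum_Ip_iX_i.$$
Therefore $\Phi_1(\rho)\le\Phi_1(\rho')+x_2/6$.

To bound $\Phi_1(\rho')$, average first over the second Gaussian vector. This replaces $f(g_i)$ by a variable $h^{(i)}$ distributed as $h_{r_i}$. For $i\notin I$, put $r_i=0$ and $h^{(i)}=1$. Jensen's inequality and (4.1) give
$$\Phi_1(\rho')\le\mathbb Ee^{-\lambda\sum p_ih^{(i)}}\le\sum_i\frac{p_i}s\mathbb Ee^{-th^{(i)}}\le e^{-t}\Big(1+\tfrac12t^2W\bar r-\kappa\omega(W\bar r)\Big),$$
where $\bar r=\sum p_ir_i/s$. Since $p_i/\theta_i^2\le1+2p_i$, we have $2s\bar r\le x_1+4\Pr[\mathcal A]$.

The function $t^2v/2-\kappa\omega(v)$ is increasing and 1-Lipschitz. By (4.3) and $x_1\le2\varepsilon_1$,
$$\gamma\kappa\,\omega\Big(\frac{Wx_1}{2s}\Big)\ge\frac{4\kappa}9\cdot\frac{x_1^2}{1/W+x_1}\ge2x_1^2.$$
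Moreover $\gamma t^2W/(4s)=t\le\lambda+x$, and $\Phi_0\le e^{-t-\lambda^2Q/2}$. Combining these bounds,
$$\Phi\le e^{-t}\big(1+\lambda x_1+xx_1-2x_1^2\big)+\frac{x_2}6-\frac Q8+O\Big(\frac{Q_Ix}{\zeta^2}\Big).$$
The bracket is at most $1+\lambda x-x^2-x_2/2\le e^{\lambda x}-x^2-x_2/2$, and $e^{-t}\ge1/3$. Finally, $Q_Ix\le\sqrt\delta\,(x^2+Q)$. The lemma follows for small $\delta$. □

We now fix $\delta$. Put
$$T_k=\Big(1-\frac\lambda{k-1}\Big)^k.$$
The next lemma is the sharp form of Lemma 4.2. Its first inequality is an equality for the pairwise independent distribution of Section 1.

**Lemma 4.3.** *There is $k_0$ such that, for every $\lambda\in[1-\varepsilon_1,1]$ and every critical $X$ on $k\ge k_0$ coordinates,*
$$\Phi\le1-(1-T_k)z\qquad\text{and}\qquad\Phi\le1-(1-T_k)\big(z-\Pr[N=k]\big)-3^{-k}.$$

The proof is a second order analysis near pairwise independence, and is given in the Appendix.

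## 5 The quality of the SDP approximation algorithm

We begin with the properties of $R$. The infimum in (1.1) is upper semicontinuous in $\alpha$, so the maximum is attained.

**Lemma 5.1.** (i) *As $c\to0$, $R(c)=1-1/e+3c/(2e)+O(c^2)$, and every maximizer satisfies $c/2\le\alpha=O(c)$.*

(ii) *If $1/c\ge6$ is an integer, then $R(c)=1-(1-c)^{1+1/c}$.*

(iii) *$R(1/2)=(3\sqrt5-5)/2$.*

*Proof.* For $k=j+1\ge3$, the term in (1.1) is $1-e^{-\ell(j)}$, where
$$\ell(j)=-(j+1)\ln\big(1-\alpha c-(1-\alpha)/j\big)=-(j+1)\ln(1-\alpha c)+\sum_{a\ge1}\frac{\lambda^a}a(j^{1-a}+j^{-a}).$$
The series shows that $\ell$ is convex in $j$.

(i) For $\alpha=3c/2$, the inequality $-\ln(1-q)\ge q+q^2/2$ gives
$$\ell(j)\ge1-\alpha+\alpha cj+\frac{3-O(c)}{2j}\ge1+\frac{3c}2-O(c^2).$$
The term $k=1$ is $1-O(c)$, so the lower bound on $R(c)$ follows. For the upper bound take $j=\lfloor1/c\rfloor$. For every $\alpha$, its term is at most $1-(1-1/j)^{j+1}$.

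A maximizer must therefore satisfy $\ell(j)\ge1+3c/2-O(c^2)$ for all $j$. Since $\ell(\lceil1/(2c)\rceil)=1-\alpha/2+O(c)$, we get $\alpha=O(c)$. Then $\ell(\lceil2/c\rceil)=1+\alpha+3c/4+O(c^2)$, so $\alpha\ge c/2$.

(ii) The term $j=1/c$ has the stated value for every $\alpha$. Choose $1-\alpha=-(1-c)\ln(1-c)/(c(1+c))$. Then $\ell'(1/c)=0$, so this term is the smallest with $k\ge3$. Also $\alpha\le2c/(1+c)\le(1-c)^{1/c}$, so the term $k=1$ is no smaller.

(iii) The term $k=1$ decreases in $\alpha$, and the term $k=4$ increases. They agree when $v=2/3-\alpha/6$ satisfies
$$v^4+3v-2=(v^2+v-1)(v^2-v+2)=0.$$
Thus $v=(\sqrt5-1)/2$, and the common value is $3v-1$. At this $\alpha$, the terms $k=3$ and $k=5$ exceed 0.857. Convexity of $\ell$ handles larger $k$. □

**Theorem 5.2.** *There is $c_0>0$ such that, for every rational $c\in(0,c_0]$ and every $\varepsilon>0$, MHC($c$) has a randomized polynomial time algorithm whose output is feasible and has expected weight at least $(R(c)-\varepsilon)w^{\rm opt}$.*

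*Proof.* Instances with bounded $n$ are solved by enumeration. By Lemma 2.1, it suffices to show that $Z$ cuts each edge $e$ with probability at least $R(c)z_e$. The constants $\varepsilon_1,\delta_1,k_0$ do not depend on $c$, whereas $\alpha\to0$ and $R(c)\to1-1/e$ as $c\to0$.

A long edge is uncut with probability at most $2(1-\alpha c)^{k_1}\le1-R(c)$. For the other edges there are three cases.

**Case 1.** Neither $X$ nor $1-X$ is critical. An edge cut by $Y$ is also cut by $Z$ with probability at least $(1-\alpha)^2$. By Theorem 3.3, the ratio is at least $(1-\alpha)^2(1-1/e+\delta_1/2)$. This exceeds $R(c)$ for small $c$.

**Case 2.** $1-X$ is critical. Let $e$ have $k$ free vertices, and put $s'=\sum(1-p_i)$. These vertices are rounded independently in every branch, and $\Pr[Z_i=1]\le(1-\alpha/2)p_i$. Since $\sum(1-p_i)^2\ge1/(2k)$, the edge is uncut with probability at most
$$e^{-s'-v}+4^{-k},\qquad\text{where }v=\frac1{4k}+\frac{\alpha k}2\ge\sqrt{\alpha/2}.$$
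We have $e^{-s'}(1-e^{-v})\ge\min(v,1)/6$ and $4^{-k}\le\min(v,1)/12$. So the cut probability is at least $1-e^{-s'}+\sqrt\alpha/17$. Since $z_e\le\min(1,s')$ and $\alpha\ge c/2$, this is at least $R(c)z_e$ for small $c$.

**Case 3.** $X$ is critical, with $k$ free vertices. Every $q_i$ on $e$ is at most $1/5$, so $Z\equiv1$ on $e$ with probability at most $4^{-k}$.

If $k<k_0$, Lemma 4.2 bounds the cut probability below by
$$1-e^{-\lambda z}+\frac1{20k}-4^{-k}\ge\Big(1-e^{-\lambda}+\frac1{40k_0}\Big)z.$$
This is at least $R(c)z_e$ for small $c$.

If $k\ge k_0$, we use Lemma 4.3. When $e$ has a fixed vertex, $z_e=z$ and $Z\equiv1$ is impossible, so we apply the first inequality. Otherwise $z_e=z-\Pr[N=k]$, and we apply the second together with $4^{-k}\le(1-\alpha c)^k3^{-k}$. In both cases the cut probability is at least
$$1-(1-\alpha c)^k(1-z_e+z_eT_k)\ge\big(1-(1-\alpha c)^kT_k\big)z_e=F_k\big(\alpha c+(1-\alpha)\pi_k\big)z_e\ge R(c)z_e.\qquad\square$$

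## 6 The optimality of the performance ratio

A unique game consists of a biregular bipartite graph with sides $A,B$, a label set $[L]$, and a permutation $\sigma_{ab}$ for each edge $ab$. A labeling $\ell$ satisfies $ab$ if $\sigma_{ab}(\ell(b))=\ell(a)$. We use the UGC in the following standard form [9, 10]. For every $\eta>0$ there is $L$ such that it is NP-hard to distinguish games in which a fraction $1-\eta$ of the edges can be satisfied (YES) from games in which at most a fraction $\eta$ can (NO).

We also use a theorem of Mossel [13], in the form applied in [4]. Let $\mu$ be a pairwise independent distribution with full support on a finite set $\Omega^k$. For every $\varepsilon>0$ there are $d,\xi>0$ with the following property. Let $g_1,\dots,g_k:\Omega^L\to[0,1]$ have all their influences of degree at most $d$ below $\xi$. Then
$$\Big|\mathbb E\prod_ig_i(x^i)-\prod_i\mathbb Eg_i\Big|\le\varepsilon,\tag{6.1}$$
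where the $L$ columns of $(x^1,\dots,x^k)$ are independent samples from $\mu$.

**Lemma 6.1.** *Let $k\in\{1,3,4,\dots\}$ and $\varepsilon>0$. For small enough $\eta$ and fixed $L$, a unique game can be transformed in polynomial time into a hypergraph of total weight 1 with the following properties.*

- *In the YES case, some vertex set of density $\pi_k$ meets edges of weight at least $1-\varepsilon$ and contains edges of weight at most $\pi_k^2+\varepsilon$.*
- *In the NO case, every vertex set, of density $q$ say, meets edges of weight at most $F_k(q)+\varepsilon$.*

*Proof.* For $k=1$, take singleton edges of equal weight. Let $k\ge3$ and $p=\pi_k$. Give the all-ones vector of $\{0,1\}^k$ probability $p^2$, and each unit vector probability $p-p^2$. These probabilities sum to 1, and the distribution is pairwise independent with marginals $p$.

Let $\Omega=[k-1]$. Replace each 0 by an independent uniform symbol of $\Omega\setminus\{1\}$. Then mix in the uniform distribution on $\Omega^k$ with weight $\varepsilon$. The resulting distribution $\mu$ has full support and uniform pair marginals.

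The vertex set is $B\times\Omega^L$. To sample an edge, choose $a\in A$ uniformly, independent neighbors $b_1,\dots,b_k$ of $a$, and $x^1,\dots,x^k$ as in (6.1). The edge is $\{(b_i,x^i\circ\sigma_{ab_i}):1\le i\le k\}$.

In the YES case, take $\{(b,x):x_{\ell(b)}=1\}$. This set has density $p$ and satisfies both requirements with error $\varepsilon+k\eta$.

In the NO case, let $S$ have density $q$, and put $g_a(x)=\Pr_{b\sim a}[(b,x\circ\sigma_{ab})\notin S]$. The weight missed by $S$ is $\mathbb E_a\mathbb E\prod_ig_a(x^i)$. Call $a$ *bad* if $g_a$ has a low-degree influence at least $\xi$.

Label each bad $a$ by such a coordinate. Label each $b$ by a random coordinate, if there is one, of low-degree influence at least $\xi/2$ for the function $x\mapsto\mathbf 1[(b,x)\notin S]$. There are at most $2d/\xi$ such coordinates. By convexity of influences, this labeling satisfies in expectation at least a fraction $\xi^2/(4d)$ of the edges at each bad vertex. So, for small $\eta$, at most a fraction $\varepsilon$ of $A$ is bad.

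By (6.1) and Jensen's inequality, the missed weight is at least $\mathbb E_a(\mathbb Eg_a)^k-2\varepsilon\ge(1-q)^k-2\varepsilon$. Rescaling $\varepsilon$ completes the proof. □

Since $F_k$ is concave, the lemma remains true for a disjoint union of equally weighted copies. We use this to match vertex counts and to make $cn$ a large integer.

**Theorem 6.2.** *Assume the UGC. For every rational $c\in(0,1)$ and every $\varepsilon>0$, it is NP-hard to approximate MC($c$), and hence MHC($c$), within $R(c)+\varepsilon$.*

*Proof.* Fix $\varrho\in(R(c),1)$. We construct instances whose value is at least $1-\varepsilon$ in the YES case and at most $\varrho+\varepsilon$ in the NO case, for arbitrarily small $\varepsilon$. The sets
$$I_k=\{\alpha\in[0,1]:F_k(\alpha c+(1-\alpha)\pi_k)\ge\varrho\}$$
are closed intervals with empty intersection. So either one of them is empty, or two nonempty ones are disjoint.

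If $I_k$ is empty, then $F_k(\max(c,\pi_k))<\varrho$. Use the hypergraph of Lemma 6.1. If $\pi_k>c$, add isolated vertices until the YES set has density $c$.

Now let $I_k$ and $I_l$ be nonempty and disjoint. A nonempty $I_j$ contains 0 if $\pi_j\ge c$, and contains 1 if $\pi_j\le c$. So we may assume $\pi_k>c>\pi_l$, and some $\alpha\in(0,1)$ lies in neither interval. Put
$$q=\alpha c+(1-\alpha)\pi_k,\qquad q'=\alpha c+(1-\alpha)\pi_l.$$
Choose $\nu\in(0,1)$ with $\nu\pi_k+(1-\nu)\pi_l=c$. Then also $\nu q+(1-\nu)q'=c$. Choose $w\in(0,1)$ with
$$wF_k'(q)/\nu=(1-w)F_l'(q')/(1-\nu).$$

Take the disjoint union of the hypergraphs for $k$ and $l$, built from the same game. Give them vertex fractions $\nu,1-\nu$ and total weights $w,1-w$. In the YES case, a set of density $c$ meets weight at least $1-\varepsilon$. In the NO case, bound $F_k$ and $F_l$ by their tangents at $q$ and $q'$. Every set of density at most $c$ then meets weight at most
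$$wF_k(q)+(1-w)F_l(q')+\varepsilon<\varrho+\varepsilon.\qquad\square$$

**Corollary 6.3.** *Assume the UGC, and allow no fixed vertices.*

(i) *For rational $\tau\in[0,1)$, it is NP-hard to approximate MHC-LU within $R((1+\tau)/2)+\varepsilon$. For Max Hypergraph Bisection this bound is $(3\sqrt5-5)/2+\varepsilon$.*

(ii) *For small rational $c$, the problem with given sizes $cn$ and $(1-c)n$ has a randomized $(R(c)-\varepsilon)$-approximation, and is NP-hard to approximate within $R(c)+Kc^2$, where $K$ is an absolute constant.*

*Proof.* (i) Take the instances of Theorem 6.2 with $c=(1+\tau)/2$. Add one common free vertex to all edges, and $O(1)$ isolated vertices so that $c|V|$ is an integer. An edge is cut exactly when it meets the side opposite the common vertex. That side may have $c|V|=cn+O(1)$ vertices, and no more. The gap therefore changes by $o(1)$. The value at $\tau=0$ is given by Lemma 5.1(iii).

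(ii) The algorithm is that of Theorem 5.2. For hardness, use Lemma 6.1 with $k=\lfloor1/c\rfloor+1$, and add isolated vertices until the YES set has density $c$. This set cuts weight at least $1-\pi_k^2-2\varepsilon$. In the NO case, every feasible cut has weight at most $F_k(\pi_k)+\varepsilon$. Finally, $F_k(\pi_k)/(1-\pi_k^2)=R(c)+O(c^2)$ by Lemma 5.1(i). □

The entries of Table 2 come from keeping only the terms $k=1$ and $k=4$ in (1.1).

Two questions remain. The first is how large $c_0$ can be, and in particular whether $(3\sqrt5-5)/2$ is the optimal ratio for MC($1/2$). The second is the optimal ratio for MHC-LU without fixed vertices, for which we have proved only an upper bound.

## A Appendix: Proof of Lemma 4.3

Suppose there is a sequence of counterexamples with $k\to\infty$. All asymptotic notation refers to this sequence. Each counterexample satisfies $\Phi>1-z+zT_k-3^{-k}$. We have $T_k=e^{-\lambda}+O(1/k)$, and strict convexity gives $e^{-\lambda z}\le1-z+ze^{-\lambda}-(1-z)/10$. So Lemma 4.2 yields
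$$x^2+Q+(1-z)=O(1/k).$$
In particular, $s\to1$ and $\max p_i\to0$. Thus Step 4 eventually acts on every coordinate with $p_i>0$. We put $\rho_{ij}=0$ for $i\ne j$ when $p_ip_j=0$.

**The first order term.** In this part, all implied constants are absolute. Define
$$u(p)=\sqrt{\frac p{(1-p)(1-\lambda p)}},\qquad u_i=u(p_i),\qquad U=\sum_iu_i^2,\qquad y=\sum_{i\ne j}u_iu_jC_{ij}.$$
Let $\bar p=s/k$, and put
$$\Delta_1=\mathbb E\Big[(N-1)_+\sum_iu_i^2(1-X_i)+\sum_{i<j}X_iX_j(u_i-u_j)^2\Big],$$
$$\Delta_2=\sum_i(p_i-\bar p)^2,\qquad\Delta=\Delta_1+\Delta_2+(1-z).$$
Expanding the squares gives the following identity, a weighted form of Kwerel's bound [11]:
$$\sum_{i\ne j}u_iu_jp_{ij}=Ux-\Delta_1.\tag{A.1}$$
Thus $\Delta\to0$, and $y=Ux-\Delta_1-D$, where $D=(\sum u_ip_i)^2-\sum u_i^2p_i^2$. We claim that
$$-o(\Delta_2)\le D-U(k-1)\bar p^2\le U\Delta_2.\tag{A.2}$$

For the upper bound, Cauchy–Schwarz and Chebyshev's sum inequality give $D\le UQ(1-1/k)$, and $Q=k\bar p^2+\Delta_2$. For the lower bound, convexity of $pu(p)$ gives $\sum u_ip_i\ge k\bar pu(\bar p)$. Taylor's formula gives
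$$U=ku(\bar p)^2+O(\Delta_2),\qquad\sum_iu_i^2p_i^2=k\bar p^2u(\bar p)^2+o(\Delta_2).$$
Together these prove (A.2).

Put $d=(k-1)\bar p-1$, which tends to 0. Then $x-(k-1)\bar p^2=d(1-\bar p)+(1-z)$. By (A.2), $d=O(|y|+\Delta)$ and
$$y\le\frac{k\bar p\,d}{1-\lambda\bar p}+U(1-z)-\Delta_1+o(\Delta_2).$$
On the other hand, Taylor's formula at $\bar p$ and $k\bar p=k(1+d)/(k-1)$ give
$$\ln\Phi_0\le k\ln(1-\lambda\bar p)-\frac{\lambda^2\Delta_2}2=\ln T_k-\frac{\lambda k\bar p\,d}{1-\lambda\bar p}-\frac{\lambda^2\Delta_2}2+O(d^2).$$
The terms linear in $d$ cancel in $\ln\Phi_0+\lambda y$. Moreover,
$$\ln(1-z+zT_k)=\ln T_k+(e^\lambda-1+o(1))(1-z),$$
and $e^\lambda-1-\lambda>1/2$. Hence, for an absolute constant $C_0$ and large $k$,
$$\ln\Phi_0+\lambda y\le\ln(1-z+zT_k)-\Delta/3+C_0y^2.\tag{A.3}$$

**The correlations are nearly constant.** For a matrix $E$, put
$$\|E\|^2=\sum_{i\ne j}p_ip_jE_{ij}^2,\qquad|E|^2=\sum_{i\ne j}E_{ij}^2.$$
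Let $J_r$ have unit diagonal and all other entries equal to $r$. We show that, along a subsequence, there is $r=o(1)$ with $r\ge-1/(k-1)$ and
$$\|\rho-J_r\|^2=o(r^2+\Delta).\tag{A.4}$$
Since $\theta_i^2=(1+o(1))p_i$ uniformly, it suffices to prove this bound for $|C-2r\theta\theta^{\mathsf T}|^2$. Passing to a subsequence, there are two cases.

**Case 1.** $k\Delta_2$ is bounded away from 0. Then $Q=O(\Delta)$. Take $r=x/2$.

Let $m_i=\Pr[X_i=1,N\ge2]$. Since $p_{ij}^2\le m_im_j$,
$$|(p_{ij})|\le\sum_im_i=x+\Pr[N\ge2].$$
For every fixed $L$, we have $\Pr[N>L]\le x/L$, and eventually $\Pr[2\le N\le L]\le2\Delta_1$. Therefore $|C|\le(1+o(1))x+O(\Delta)$.

By (A.1) and $\theta_i=(1+o(1))u_i$,
$$\sum_{i\ne j}\theta_i\theta_jC_{ij}\ge(1-o(1))x-O(\Delta).$$
Also $|\theta\theta^{\mathsf T}|\le1+o(1)$. Expanding the square gives $|C-x\theta\theta^{\mathsf T}|^2=o(x^2)+O(x\Delta+\Delta^2)$, as required.

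**Case 2.** $k\Delta_2\to0$. Only $O(k^2\Delta_2)$ coordinates have $p_i<\bar p/2$. The definition of $\Delta_1$ therefore gives
$$K:=\frac1k\mathbb E[(N-1)_+(k-N)]=O(\Delta_1+xk\Delta_2).$$
Clearly $K\le x$. Let $a=\Pr[N>k/2]=O(x/k)$, and take
$$r=\frac{a-\bar p^2}{2\theta(\bar p)^2}.$$
Then $r=o(1)$, and eventually $r\ge-1/(k-1)$. Also $x=(k-1)a+O(K)$, so $x=O(|r|+1/k+\Delta)$.

As in Case 1, the outcomes with $2\le N\le k/2$ contribute to $(p_{ij})$ a matrix of norm at most $\mathbb E[N;2\le N\le k/2]=O(K)$. The outcomes with $N>k/2$ contribute entries $a-e_{ij}$, where $0\le e_{ij}\le a$ and
$$\sum_{i\ne j}e_{ij}\le2k\,\mathbb E[k-N;N>k/2]=O(kK).$$
Consequently,
$$|(p_{ij}-a)|^2=O(xK)=O(x\Delta_1+x^2k\Delta_2)=o(r^2+\Delta).$$
Furthermore,
$$|(p_ip_j-\bar p^2)|^2=O(Q\Delta_2)=o(\Delta),\qquad|(\theta_i\theta_j-\theta(\bar p)^2)|^2=O(k\Delta_2)=o(1).$$
The triangle inequality now gives (A.4).

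**The second order term.** Put $\beta_i=\lambda p_i/(1-\lambda p_i)=\lambda u_i\theta_i$. For standard Gaussians with a general correlation matrix $\Sigma$, let
$$\Psi(\Sigma)=\mathbb E\prod_i\big(1-\beta_i(f(g_i)-1)\big).$$
Then $\Phi=\Phi_0(1+\gamma(\Psi(\rho)-1))$. By (4.4), the linear term of $\Psi$ at the identity matrix is $\Lambda(\Sigma)=W\sum_{i<j}\beta_i\beta_j\Sigma_{ij}$. The choice of $\gamma$ and $\theta$ gives exactly $\gamma\Lambda(\rho)=\lambda y$.

Any mixed derivative of the product, of bounded order and involving precisely the coordinates in a set $S$, is $O_f(\prod_{i\in S}p_i)$. Apply (4.4) twice, and distinguish whether the two index pairs coincide, share one index, or are disjoint. Cauchy–Schwarz shows that, at every correlation matrix, the second derivative of $\Psi$ in directions $E,E'$ is $O_f(\|E\|\|E'\|)$. Since $J_r$ is a correlation matrix, (A.4) gives
$$\Psi(\rho)-\Lambda(\rho)=\Psi(J_r)-\Lambda(J_r)+o(r^2+\Delta).$$

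The same derivative bound shows that the third derivative of $r\mapsto\Psi(J_r)$ is $O_f(1)$. Write $t=\sum\beta_i=\lambda+o(1)$, $f_1=\mathbb Ef'(g)$ and $f_2=\mathbb Ef''(g)$. The three types of index pairs give the second derivative at $r=0$:
$$\tfrac12t^2f_2^2-t^3f_1^2f_2+\tfrac14t^4f_1^4+o(1).$$
By (4.2), this equals $\partial_r^2\Gamma(0,t)+o(1)$. By (4.1), it is at most $-2\kappa W^2+o(1)$. It follows that
$$\ln\Phi\le\ln\Phi_0+\lambda y-4\kappa Wr^2+o(r^2+\Delta).$$

Finally, $|y|\le3\|\rho\|$, so (A.4) gives $y^2\le20r^2+o(\Delta)$. Using (A.3) and (4.3), we obtain, for large $k$,
$$\Phi\le1-z+zT_k-(\Delta+r^2)/20.\tag{A.5}$$

**Conclusion.** Inequality (A.5) gives the first assertion of the lemma. It also gives the second if $\Delta+r^2\ge k^{-4}$.

Otherwise, $y=O(k^{-2})$ and every $p_i$ is at least $1/(2k)$. From $Ux=y+\Delta_1+D$ and (A.2), we get $x=(1+o(1))/k$. Also
$$\mathbb E[(N-1)_+;N<k]\le2k\Delta_1=O(k^{-3}).$$
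Hence $\Pr[N=k]=(1+o(1))k^{-2}$, so $(1-T_k)\Pr[N=k]\ge3^{-k}$. The second assertion again follows from (A.5). This contradicts the choice of the sequence. □
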